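# Optimal regret for recommendations under adaptive preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit recommendation problem of Agarwal and Brown. An agent picks from a menu of $K$ out of $N$ items by a multinomial logit rule whose scores are an unknown Lipschitz function of her past choices, and the losses of the items are adversarial. We give an efficient algorithm with expected regret $\tilde O(\sqrt T+T/M)$, up to a polynomial in the other parameters. Here $T$ is the number of rounds and $M$ is the agent's memory horizon. For $M=T^c$, this improves the rate $T^{1-c/4}$ to $T^{\max\{1/2,\,1-c\}}$, and we prove lower bounds with the same exponent. Our approach builds on the analysis of epochs under drift by Foussoul, Goyal and Gupta (2023). We run one epoch for each ordered pair of items, and we turn the bias that drift causes in these epochs into a one-sided error.

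## 1 Introduction

Recommendation under adaptive preferences is a variant of the adversarial bandit problem in which the decision maker does not pull the arm. At each round, he shows a menu $S$ of $K$ out of $N$ items. An agent picks $j\in S$ with probability $\omega_j/\sum_{i\in S}\omega_i$, as in the multinomial logit (MNL) model. The decision maker suffers and observes the loss of that item. The scores are $\omega=f(v)$, where $f$ is unknown and the *memory* $v$ is a discounted average of the agent's earlier choices.

The problem models a content platform whose recommendations change the tastes of its user. The platform competes with the best fixed distribution of consumed items, among the distributions that can be induced whatever the state of the memory.

Agarwal and Brown (2022) introduce the problem for undiscounted memory. They obtain regret $\tilde O(T^{3/4})$, together with a diversity guarantee, when $f$ belongs to a "locally learnable" class such as bounded-degree polynomials. Agarwal and Brown (2024) treat every Lipschitz $f$ and every memory horizon $T^c$ with $0<c\le1$, and obtain $\tilde O(T^{1-c/4})$. Brown, Papadimitriou and Roughgarden (2024) study the problem through nonlinear control, where their square-root rates need known dynamics and full feedback. These results leave the optimal rate undetermined for every $c$.

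The natural approach is to estimate the current scores, run a bandit algorithm on item distributions, and realize its output with the estimated scores. Its regret contains the sum of the estimation errors. Since the scores move, they must be estimated from a short window, and this sum is much larger than $\sqrt T$. The errors enter in three places: the realized distribution, the importance weights, and the boundary of the set of realizable distributions.

### 1.1 Our contributions

For $L$-Lipschitz scores in $[\lambda,1]$, we give an algorithm with regret
$$O\!\left(LN^2(K/\lambda)^3\log^2(NT)\left(\sqrt T+\frac TM\right)\right).$$
It makes no parametric assumption on $f$, and the losses may be chosen adaptively. In particular, the regret is $\tilde O(\sqrt T)$ for all $M\ge\sqrt T$, including undiscounted memory. At $M=\sqrt T$, the earlier rate is $T^{7/8}$.

**Challenges and key technical contributions.** Foussoul, Goyal and Gupta (2023) study the number of purchases in an epoch of the MNL-Bandit when the parameters change during the epoch. They complete an unfinished epoch in a frozen environment, and they sandwich its count between two geometric variables. The bias is then governed by the drift alone.

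We use this idea to remove the estimated scores from the bias of the importance weights and of the boundary constraints. Both are linear in the ratios $\omega_i/\omega_j$, and each ratio is estimated by an epoch. We cannot hold a menu fixed until an epoch ends, because the adversary would exploit it. Our epochs therefore run in the background, advance only when their two items happen to be offered together, and may last arbitrarily long. We apply the sandwich one round at a time to the mean of the completed epoch.

Two further ingredients control the realized distribution. We fit the scores by a loss-weighted likelihood, which cancels the first-order effect of their error. We also charge the decision maker for moving the memory, which pays for the systematic part of the drift.

**Matching lower bounds.** The term $\sqrt T$ is necessary for all $2\le K<N$, even with constant scores and oblivious losses. For $M=T^c$ with $c<1/2$, the term $T/M$ is necessary against adaptive losses once $K\ge 4/c+2$. So for every $c$, no smaller exponent holds for all menu sizes.

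### 1.2 Other related literature

The epoch estimator is due to Agrawal et al. (2016), and Saha and Gopalan (2019) use it with an ordinary item as the reference. Neu and Bartók (2016) replace importance weights by geometric counts obtained by resampling. Kulkarni et al. (2026) introduce deliberate feedback delays in adversarial Markov decision processes. Han, Wang and Chen (2021) show that arbitrary changes in MNL scores force regret exponential in $K$. A parametric model of evolving preferences is studied in arXiv:2612.33434.

We also borrow several standard tools:

- capped marginals (Uchiya, Nakamura and Kudo, 2010) and systematic sampling (Madow, 1949);
- exact penalties for constraints (Cutkosky and Orabona, 2018);
- log-barrier mirror descent (Foster et al., 2016);
- the online Newton step (Hazan, Agarwal and Kale, 2007), with changing constraints (Luo et al., 2016);
- dyadic features for moving comparators (Zhang, Cutkosky and Paschalidis, 2023).

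Biasing a likelihood by the objective goes back to Kumar and Becker (1982), although our bias is pessimistic. The description of realizable distributions through menu marginals is due to Agarwal and Brown (2024). The earlier rates for this problem are quoted from memory and only for comparison. We know of no later improvement on them.

## 2 Problem formulation

There are $N$ items and $T\ge2$ rounds. A *menu* is a subset of $[N]$ of size exactly $K$, where $2\le K<N$. Write $\Delta_N$ for the simplex, $e_j$ for its vertices, $\|\cdot\|$ for the Euclidean norm, and $\omega(S)=\sum_{i\in S}\omega_i$. Define $p(S,\omega)\in\Delta_N$ by
$$p_j(S,\omega)=\mathbf 1\{j\in S\}\,\omega_j/\omega(S).$$

The *preference model* is an unknown map $f:\Delta_N\to[\lambda,1]^N$ with $|f_j(v)-f_j(v')|\le L\|v-v'\|_1$. We take $L\ge1$ without loss of generality. At round $t$, the scores are $\omega_t=f(v_t)$.

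In each round, an adversary who knows $f$ and the past chooses $\ell_t\in[0,1]^N$. The decision maker then draws a menu $S_t$, and the agent draws $j_t\sim p(S_t,\omega_t)$. The decision maker observes $j_t$ and $\ell_{t,j_t}$.

The memory horizon is $M\in[1,\infty]$, and $\gamma=1-1/M$. The memory $v_{t+1}$ is the average of $e_{j_1},\dots,e_{j_t}$ with weights proportional to $\gamma^{t-1},\dots,\gamma^0$, and $v_1$ is uniform. Equivalently,
$$v_{t+1}=v_t+\alpha_t(e_{j_t}-v_t),\qquad \alpha_t=\Big(\sum_{i=0}^{t-1}\gamma^i\Big)^{-1}.$$
Since $\alpha_t=1/M+\gamma^t\alpha_t$ and $\gamma^t\alpha_t\le1/t$, we have $1/M\le\alpha_t\le 1/M+1/t$. The decision maker knows $T,M,L$ and $\lambda$, and can compute $v_t$.

Let $\mathcal X(\omega)$ be the convex hull of the vectors $p(S,\omega)$. The benchmark is the set $\mathcal X_f=\bigcap_{v}\mathcal X(f(v))$ of *everywhere instantaneously realizable distributions*, which we assume to be nonempty. The regret is
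$$\mathrm{Reg}=\max_{x^*\in\mathcal X_f}\ \mathbb E\sum_{t=1}^T\big(\ell_{t,j_t}-\langle\ell_t,x^*\rangle\big).$$
For a loss sequence fixed in advance, this is the expected regret against the best benchmark in hindsight. As in Agarwal and Brown (2024), there is no diversity constraint.

## 3 Algorithm

The algorithm keeps a *plan* $y_t\in\Delta_N$, estimated scores $\hat\omega_t\in[\lambda,1]^N$, and two *accounts* $b^+_{t,ij},b^-_{t,ij}\ge0$ for each ordered pair $i\ne j$. Its parameters are
$$R=\frac K\lambda,\qquad \beta=\frac1{\sqrt T}+\frac1M,\qquad \delta=\frac{2L\beta}{\lambda},\qquad \bar L=\frac{NL}{\lambda},\qquad \Gamma=1+2\log\frac1\lambda,$$
$$\nu=\frac1{32\Gamma},\qquad H=2+2\lceil 2R\log NT\rceil,\qquad G=5RH,\qquad \eta=\frac1{8G\sqrt T}.$$
Let $m$ be the largest power of two not exceeding $1/(\beta\bar L\sqrt R)$. We assume $\beta\bar L\sqrt R\le1$, since otherwise the bound of Theorem 1 exceeds $T$.

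For $|B|<K$, define the *penalty vector*
$$a_j(B,\omega)=\begin{cases}2,& j\in B,\\[1mm] -\dfrac{2\,\omega(B)}{(K-|B|)\,\omega_j},& j\notin B.\end{cases}$$

**Algorithm 1 (Background epochs).** Offer arbitrary menus before round $t_0=\lceil\sqrt T\rceil$. Start with a uniform plan and empty accounts. In each round $t\ge t_0$, do the following, where the index $t$ is omitted when clear.

1. *Menu.* Obtain $\hat\omega$ from Algorithm 2. Find $\tau>0$ such that the numbers $\mu_j=\min\{1,y_j/(\tau\hat\omega_j)\}$ sum to $K$. Set
$$B=\{j:y_j>\tau\hat\omega_j\},\qquad \sigma=\tau\langle\mu,\hat\omega\rangle.$$
Take a distribution $\pi$ on menus with marginals $\mu$, and draw $S_t$ from $q(S)=\pi(S)\hat\omega(S)/\langle\mu,\hat\omega\rangle$. Put
$$\hat x=\sum_Sq(S)p(S,\hat\omega),\qquad u_j=y_j\,p_j(S_t,\hat\omega)/\hat x_j .$$

2. *Charges.* Let $W_{ij}=\mathbf 1\{j_t=i,\ j\in S_t\}$ indicate that $i$ *beats* $j$. Put $X^+_{ij}=W_{ij}$ and $X^-_{ij}=\frac2\lambda W_{ji}-W_{ij}$. Item $j$ is charged
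$$z_j=z^0_j+\sum_{i\ne j}\big(b^+_{ij}X^+_{ij}+b^-_{ij}X^-_{ij}\big),$$
$$z^0_j=u_j\Big(\ell_j\mathbf 1\{j_t=j\}+2\cdot\mathbf 1\{j\in B\}-\frac{4|B|}{\lambda(K-|B|)}\mathbf 1\{j\notin B\}\Big).$$

3. *Plan.* Let $\hat g_{t,j}=z_j/y_{t,j}+(v_{t+1,j}-v_{t,j})/(2\beta)$, and set
$$y_{t+1}=\arg\min_{y\in\Delta_N}\ \eta\langle\hat g_t,y\rangle+\mathcal D(y,y_t),\qquad \mathcal D(y,y')=\sum_j\Big(\frac{y_j}{y_j'}-1-\log\frac{y_j}{y_j'}\Big).$$

4. *Accounts.* The deposits are
$$D^+_{ij}=u_j\ell_jW_{ji},\qquad D^-_{ij}=\frac{2u_j}{K-|B|}\mathbf 1\{i\in B,\ j\notin B\}.$$
For both signs, set
$$\bar b^\pm_{t,ij}=\min\big\{H,\ (1-W_{ji})b^\pm_{t,ij}+D^\pm_{ij}\big\},\qquad b^\pm_{t+1,ij}=e^{-2\delta}\min\Big\{1,\frac{y_{t+1,j}}{y_{t,j}}\Big\}\,\bar b^\pm_{t,ij}.$$

5. *Scores.* Let $w_j=\frac34+\frac{\sigma}{8R}\big(\ell_j+a_j(B,\hat\omega)\big)$. Pass $h_t=w_{j_t}\big(e_{j_t}-p(S_t,\hat\omega)\big)$ to Algorithm 2.

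Only the observed loss is used in these steps. The plan stays strictly positive, so $\tau$ exists by continuity. To construct $\pi$, lay intervals of lengths $\mu_j$ end to end on $[0,K)$. Select those containing one of $U,U+1,\dots,U+K-1$, where $U$ is uniform on $[0,1)$. This uses at most $N$ menus.

**Algorithm 2 (Score estimation).** Split the rounds from $t_0$ on into blocks of length $m$, and restart in each block. A parameter $\psi$ consists of a vector $\psi_I\in\mathbb R^N$ for each dyadic subinterval $I$ of the block. Let $P_t\psi=\sum_{I\ni t}\psi_I$. Initially $\tilde\psi=0$, and $A$ is diagonal, with entry $1$ on the coordinates of the whole block and $m$ on all others. In round $t$:

1. Let $\psi_t$ minimize $\|\psi-\tilde\psi\|_A$ subject to $P_t\psi\in[\log\lambda,0]^N$, where $\|\psi\|_A^2=\psi^\top A\psi$. Set $\hat\theta_t=P_t\psi_t$ and output $\hat\omega_t=\exp(\hat\theta_t)$.
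2. On receiving $h_t$, put $\tilde h_t=P_t^\top h_t$. Update $A\leftarrow A+\tilde h_t\tilde h_t^\top$, and then $\tilde\psi\leftarrow\psi_t+\nu^{-1}A^{-1}\tilde h_t$.

Apart from arithmetic, each round solves two monotone scalar equations and one convex quadratic program of dimension at most $2N\sqrt T$.

**Regret bounds.**

**Theorem 1.** *For every preference model and every adaptive adversary, Algorithm 1 satisfies*
$$\mathrm{Reg}\le C\,LN^2(K/\lambda)^3\log^2(NT)\Big(\sqrt T+\frac TM\Big),$$
*where $C$ is an absolute constant.*

**Notation.** In the analysis, sums over $t$ run from $t_0$ to $T$, and $O(\cdot)$ hides absolute constants. The expectation $\mathbb E_t$ conditions on everything before $S_t$ is drawn, including $\ell_t$. Fix $x^*\in\mathcal X_f$, and define
$$x_t=\sum_Sq_t(S)p(S,\omega_t),\qquad g_t=\ell_t+a(B_t,\omega_t),\qquad \theta_t=\log\omega_t .$$
Thus $x_t$ is the true law of $j_t$. For $t\ge t_0$ and every $s$, the assumptions give
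$$\alpha_t\le\beta,\qquad \|\theta_{t+1}-\theta_t\|_\infty\le\delta,\qquad \|\theta_t-\theta_s\|\le\bar L\|v_t-v_s\|. \tag{1}$$
Finally, let
$$\mathcal E=LN^2R^3\log^2(NT)\,\beta T,\qquad \mathcal V=\mathbb E\sum_t\alpha_t\|x_t-v_t\|^2,\qquad \mathcal W=\mathbb E\sum_t\|x_t-y_t\|^2.$$

**Key ideas.** The plan may ask for more of some items than the estimated scores allow. These items form $B$ and are placed in every menu. The vector $a$ penalizes the excess and never penalizes the benchmark, so we want the plan to have low regret for $g_t$.

Estimating $g_{t,j}$ requires the importance weight $\sum_{i\in S_t}\omega_i/\omega_j$ and the sum $\sum_{i\in B}\omega_i/\omega_j$. We deposit the coefficient of $\omega_i/\omega_j$ in an account, and settle it by counting how often $i$ beats $j$ before $j$ next beats $i$. The penalty has a negative coefficient. We credit it in advance and defer the positive remainder $2/\lambda-\omega_i/\omega_j$. Every account then has nonnegative value, so discounting it by the largest possible drift makes the bias one-sided.

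## 4 Analysis

We first record the properties of the menu distribution. The proofs of all lemmas are in Appendix A.

**Lemma 1.** *In every round:*

1. *$|B|\le K-1$, and every menu in the support of $q$ contains $B$.*
2. *The vector $y-\sigma\hat x$ is nonnegative, is supported on $B$, and has total mass $1-\sigma$.*
3. *$\mathbb E_tu_j=y_j$, $\sum_ju_j\le1/\lambda$, and $\sum_{j\notin B}u_j\le1$.*
4. *$\langle a(B,\omega_t),x^*\rangle\le0=\langle a(B,\omega_t),x_t\rangle$.*
5. *The entries of $g_t$ lie in $[-2R,2R]$, and those of $w$ lie in $[\frac12,1]$.*

### 4.1 The uninterrupted epochs

An epoch of the pair $(i,j)$ ends whenever $j$ beats $i$. Following Foussoul, Goyal and Gupta (2023), imagine freezing the scores at $\omega_t$ and offering both items until the current epoch ends. The remaining number of wins of $i$ is geometric with mean $\omega_{t,i}/\omega_{t,j}$. One unit in the two accounts would therefore pay, in expectation,
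$$r^+_{t,ij}=\frac{\omega_{t,i}}{\omega_{t,j}}\qquad\text{and}\qquad r^-_{t,ij}=\frac2\lambda-\frac{\omega_{t,i}}{\omega_{t,j}}.$$
The next lemma is the form of their sandwich that we need.

**Lemma 2.** *For every pair and both signs,*
$$\mathbb E_tX^\pm_{t,ij}=r^\pm_{t,ij}\,\mathbb E_tW_{t,ji}\qquad\text{and}\qquad 0<e^{-2\delta}r^\pm_{t,ij}\le r^\pm_{t+1,ij}\le e^{2\delta}r^\pm_{t,ij}.$$

Define the value of the accounts of item $j$, before and after the deposits, by
$$\Phi_{t,j}=\sum_{i\ne j,\ \pm}b^\pm_{t,ij}r^\pm_{t,ij},\qquad \bar\Phi_{t,j}=\sum_{i\ne j,\ \pm}\bar b^\pm_{t,ij}r^\pm_{t,ij}.$$
Let $Q_{t,j}\ge0$ be the value, at the same rates $r_t^\pm$, that the cap $H$ removes in step 4. Value is conserved in expectation.

**Lemma 3.** *For every $t$ and $j$,* $\ \mathbb E_t[z_{t,j}+\bar\Phi_{t,j}+Q_{t,j}]=\Phi_{t,j}+y_{t,j}g_{t,j}$.

### 4.2 Bounding the size of the accounts

An epoch may last a long time, but with high probability few of its rounds offer both items. The cap is therefore rarely reached. Let $s_{t,j}=y_{t+1,j}/y_{t,j}-1$ and $\bar z_{t,j}=y_{t,j}\hat g_{t,j}$.

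**Lemma 4.** *We have $\mathbb E\sum_{t,j}Q_{t,j}\le4R$. Moreover, on every sample path,*
$$\Phi_{t,j},\bar\Phi_{t,j}\le NG,\qquad \|\bar z_t\|_1\le G,\qquad \|s_t\|\le4\eta G.$$

### 4.3 Bias bounds

The charges underestimate the cumulative penalized loss of every item. They are also nearly accurate along the plan.

**Lemma 5.** *For every $j$, we have $\mathbb E\sum_tz_{t,j}/y_{t,j}\le\mathbb E\sum_tg_{t,j}$. Also,*
$$\mathbb E\sum_t\langle g_t,y_t\rangle\le\mathbb E\sum_{t,j}z_{t,j}+N^2G\big(1+4\delta T+\sqrt T\big)+4R.$$

This bounds the regret of the plan. The negative term below comes from the memory term in step 3.

**Lemma 6.** $\displaystyle\ \mathbb E\sum_t\langle g_t,y_t-x^*\rangle\le O(\mathcal E)+\frac{\mathcal W}4-\frac{\mathcal V}{4\beta}.$

### 4.4 The cost of estimating the scores

Let $Y_t=\langle h_t,\theta_t-\hat\theta_t\rangle$ and $F_t=Y_t-\frac\nu2Y_t^2$. The weights $w$ are chosen so that $F_t$ covers the gap between the plan and the realized distribution.

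**Lemma 7.** $\displaystyle\ \langle\ell_t,x_t-x^*\rangle\le\langle g_t,y_t-x^*\rangle+8R\,\mathbb E_tF_t-\frac14\|x_t-y_t\|^2.$

The sum of the $F_t$ depends on how far the memory moves. Its random fluctuations cost $O(\mathcal E)$, and its systematic movement is measured by $\mathcal V$.

**Lemma 8.** $\displaystyle\ 8R\,\mathbb E\sum_tF_t\le O(\mathcal E)+\frac{\mathcal V}{4\beta}.$

### 4.5 Putting all together

Sum Lemma 7 over $t$, take expectations, and apply Lemmas 6 and 8. The terms in $\mathcal V$ and $\mathcal W$ cancel, leaving $\mathbb E\sum_t\langle\ell_t,x_t-x^*\rangle\le O(\mathcal E)$. The rounds before $t_0$ add at most $\sqrt T$. Since $\mathbb E_t\ell_{t,j_t}=\langle\ell_t,x_t\rangle$ and $\beta T=\sqrt T+T/M$, Theorem 1 follows. ∎

## 5 Lower bounds

Both bounds in this section hold for all algorithms, whatever their running time. The proofs are in Appendix B.

**Dependence on $T$.**

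**Theorem 2.** *Let $2\le K<N$. For every $M$ and every algorithm, there are a constant preference model and a fixed loss sequence with $\mathrm{Reg}\ge\sqrt T/(6K)$.*

**Dependence on $M$.**

**Theorem 3.** *Let $7\le K<N$, $\lambda\le\frac12$ and $d=\lfloor(K-1)/2\rfloor$. There are constants $c_K,M_K>0$, depending only on $K$, with the following property. If $M\ge M_K$ and $M\le T\le M^{d/2}$, then for every algorithm there are a $1$-Lipschitz preference model and an adaptive adversary with $\mathrm{Reg}\ge c_KT/M$.*

To prove Theorem 3, we perturb the score of one item by small bumps with independent signs, at scale $1/M$. One menu is cheaper than all others, and while it is offered the memory keeps reaching new bumps. At a new bump, the adversary gives the item a high loss exactly when the bump raises its score. The decision maker pays for this correlation, and a fixed distribution does not.

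**The optimal exponent.** Let $M=T^c$, with the other parameters fixed and $\lambda\le\frac12$. Theorems 1–3 show that the minimax regret is
$$\tilde\Theta\big(T^{\max\{1/2,\,1-c\}}\big).$$
This holds for all $2\le K<N$ when $c\ge\frac12$, and for all $4/c+2\le K<N$ when $c<\frac12$.

## Conclusion and further directions

We determined the regret exponent of recommendation under adaptive preferences. The main tool is a family of epochs that run alongside a randomized policy and are valued by their uninterrupted completions.

We have not optimized the dependence on $N$, $K$ and $\lambda$. For $M<\sqrt T$, our lower bound uses adaptive losses and sufficiently large menus, so better rates may be possible for oblivious losses or small menus. It would also be of interest to add the diversity constraint of Agarwal and Brown (2022).

## Appendix A. Analysis: Omitted proofs

**Proof of Lemma 1.** All $N>K$ marginals are positive, they sum to $K$, and they equal $1$ on $B$. This gives part 1.

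By the definition of $q$,
$$\hat x_j=\sum_{S\ni j}\frac{\pi(S)\hat\omega_j}{\langle\mu,\hat\omega\rangle}=\frac{\mu_j\hat\omega_j}{\langle\mu,\hat\omega\rangle}. \tag{2}$$
Hence $\sigma\hat x_j=\min\{y_j,\tau\hat\omega_j\}$, which gives part 2 and $0<\sigma\le1$.

The identity $\mathbb E_tu_j=y_j$ follows from the definition of $\hat x$. With $\hat p=p(S_t,\hat\omega)$, write
$$u_j=\sigma\hat p_j+(y_j-\sigma\hat x_j)\,\hat p_j/\hat x_j.$$
The second term vanishes outside $B$. On $B$, equation (2) gives $\hat p_j/\hat x_j=\langle\mu,\hat\omega\rangle/\hat\omega(S_t)\le1/\lambda$. Part 3 follows.

For every menu $S$,
$$\langle a(B,\omega),p(S,\omega)\rangle=\frac2{\omega(S)}\Big(\omega(S\cap B)-\omega(B)\frac{|S\setminus B|}{K-|B|}\Big)\le0,$$
with equality if $B\subseteq S$. Since $x^*\in\mathcal X(\omega_t)$, part 4 follows from part 1. Finally, $-2R\le\ell_j+a_j(B,\omega)\le3\le2R$ for all $\omega\in[\lambda,1]^N$, which gives part 5. ∎

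**Proof of Lemma 2.** We have
$$\mathbb E_tW_{ij}=\sum_{S\ni i,j}q(S)\frac{\omega_{t,i}}{\omega_t(S)}=r^+_t\,\mathbb E_tW_{ji}.$$
This gives the identity for both signs. The bounds on $r^+$ follow from (1). Since $r^+\le1/\lambda\le r^-$,
$$r^-_{t+1}-r^-_t=r^+_t-r^+_{t+1}\le2\delta r_t^+\le2\delta r^-_t.$$
Thus $r^-_{t+1}\le e^{2\delta}r^-_t$. Exchanging $t$ and $t+1$ gives the other inequality. ∎

**Proof of Lemma 3.** By steps 2 and 4,
$$z_j+\bar\Phi_j+Q_j=\Phi_j+\sum_{i\neq j,\,\pm}b^\pm_{ij}\big(X^\pm_{ij}-r^\pm_{ij}W_{ji}\big)+\Big(z_j^0+\sum_{i\ne j,\,\pm}D^\pm_{ij}r^\pm_{ij}\Big).$$
The middle sum has conditional mean zero by Lemma 2. The last bracket is zero if $j\notin S_t$. If $j\in S_t$, then $1+\sum_{i\in S_t\setminus\{j\}}r^+_{ij}=1/p_j(S_t,\omega_t)$, and the bracket equals
$$u_j\Big(\frac{\ell_j\mathbf 1\{j_t=j\}}{p_j(S_t,\omega_t)}+a_j(B,\omega_t)\Big).$$
In both cases, its mean given $S_t$ is $u_jg_j$. Since $\mathbb E_tu_j=y_j$, the lemma follows. ∎

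**Proof of Lemma 4.** A deposit $D^+_{ij}$ is at most $1/\lambda\le H$, and it is made only when the old balance is cleared. So the cap never affects $b^+$.

A deposit $D^-_{ij}$ is at most $2$, and it is made only when both items are offered. Let $n=\lceil2R\log NT\rceil$. To exceed $H=2(n+1)$, the pair must have $n$ consecutive joint offerings in which $j$ is not chosen. Given the past and the menu, each offering results in $j$ with probability at least $1/R$. A union bound over the pair and the first of these offerings shows that the cap is ever exceeded with probability at most $N^2Te^{-n/R}\le1/T$.

The value removed in a round is at most the value of that round's deposits $D^-$. By Lemma 1 this is at most $2K\cdot2/\lambda=4R$. Hence $\mathbb E\sum_{t,j}Q_{t,j}\le4R$.

Since $r^++r^-=2/\lambda$, both $\Phi_{t,j}$ and $\bar\Phi_{t,j}$ are at most $2NH/\lambda\le NG$.

By Lemma 1, $\|z^0\|_1\le3/\lambda+4R\le6R$. The accounts contribute at most $H$ in absolute value for each offered item that is not chosen, and at most $2RH$ for the chosen item. The memory term contributes at most $1$. Therefore $\|\bar z_t\|_1\le6R+3RH+1\le G$.

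For the last bound, consider the convex function
$$\varphi(s)=\eta\langle\bar z_t,s\rangle+\sum_j\big(s_j-\log(1+s_j)\big).$$
Step 3 gives $\varphi(s_t)\le\varphi(0)=0$. So $\varphi(s')\le0$ for $s'=s_t/\max\{1,\|s_t\|\}$. The inequality $s-\log(1+s)\ge s^2/4$ on $(-1,1]$ yields $\|s'\|^2/4\le\eta G\|s'\|$. Thus $\|s'\|\le4\eta G\le\frac12$, which forces $s'=s_t$. ∎

**Proof of Lemma 5.** Lemma 4 gives $y_{t+1,j}\ge y_{t,j}/2$, so all variables below are bounded. By step 4 and Lemma 2,
$$e^{-4\delta}\min\{1,1+s_{t,j}\}\,\bar\Phi_{t,j}\ \le\ \Phi_{t+1,j}\ \le\ (1+s_{t,j})\,\bar\Phi_{t,j}. \tag{3}$$
Divide Lemma 3 by $y_{t,j}$, drop $Q_{t,j}$, and use the upper bound in (3):
$$\mathbb E_t\Big[\frac{z_{t,j}}{y_{t,j}}+\frac{\Phi_{t+1,j}}{y_{t+1,j}}\Big]\le\frac{\Phi_{t,j}}{y_{t,j}}+g_{t,j}.$$
The first claim follows by telescoping, since $\Phi_{t_0,j}=0\le\Phi_{T+1,j}$.

Summing Lemma 3 without dividing gives
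$$\mathbb E\sum_t\langle g_t,y_t\rangle=\mathbb E\sum_{t,j}\big(z_{t,j}+Q_{t,j}+\bar\Phi_{t,j}-\Phi_{t+1,j}\big)+\mathbb E\sum_j\Phi_{T+1,j}.$$
By the lower bound in (3) and Lemma 4, $\bar\Phi_{t,j}-\Phi_{t+1,j}\le NG(4\delta+|s_{t,j}|)$, where $|s_{t,j}|\le1/\sqrt T$. Lemma 4 also bounds the remaining terms. ∎

**Proof of Lemma 6.** Let $x^\circ=(1-1/T)x^*+y_{t_0}/T$. Then $\mathcal D(x^\circ,y_{t_0})\le N\log T$. The optimality condition in step 3 gives
$$\eta\langle\hat g_t,y_{t+1}-x^\circ\rangle=\mathcal D(x^\circ,y_t)-\mathcal D(x^\circ,y_{t+1})-\mathcal D(y_{t+1},y_t).$$
Also, $\langle\hat g_t,y_t-y_{t+1}\rangle=-\langle\bar z_t,s_t\rangle\le4\eta G^2$. Therefore
$$\sum_t\langle\hat g_t,y_t-x^\circ\rangle\le\frac{N\log T}\eta+4\eta G^2T.$$
Substitute the definition of $\hat g_t$, apply Lemma 5, and use $\sum_t\langle g_t,x^\circ-x^*\rangle\le4R$. Since $G=O(R^2\log NT)$, $\delta\le LR\beta$ and $\sqrt T\le\beta T$, we obtain
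$$\mathbb E\sum_t\langle g_t,y_t-x^*\rangle\le O(\mathcal E)-\frac1{2\beta}\,\mathbb E\sum_t\langle v_{t+1}-v_t,\ y_t-x^\circ\rangle. \tag{4}$$

Split $y_t-x^\circ=(y_t-v_t)+(v_t-x^\circ)$. For the first part,
$$\mathbb E_t\langle v_{t+1}-v_t,y_t-v_t\rangle=\alpha_t\langle x_t-v_t,y_t-v_t\rangle\ge\frac{\alpha_t}2\|x_t-v_t\|^2-\frac\beta2\|x_t-y_t\|^2.$$
For the second part,
$$\sum_t\langle v_{t+1}-v_t,v_t-x^\circ\rangle=\frac12\sum_t\big(\|v_{t+1}-x^\circ\|^2-\|v_t-x^\circ\|^2-\|v_{t+1}-v_t\|^2\big)\ge-1-\beta^2T.$$
This is at least $-2\beta^2T$. Inserting both bounds in (4) proves the lemma. ∎

**Proof of Lemma 7.** We omit the index $t$.

*Step 1: the penalty.* We have $g_j\ge2$ on $B$. Hence Lemma 1 gives
$$\langle g,y\rangle\ge\sigma\langle g,\hat x\rangle+2(1-\sigma),\qquad \langle\ell,x\rangle\le\sigma\langle g,x\rangle+(1-\sigma),\qquad \langle\ell,x^*\rangle\ge\langle g,x^*\rangle.$$
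Together these imply
$$\langle\ell,x-x^*\rangle\le\langle g,y-x^*\rangle+\sigma\langle g,x-\hat x\rangle-(1-\sigma). \tag{5}$$

*Step 2: the weighted likelihood.* Condition on $S_t=S$, and let $p=p(S,\omega)$ and $\hat p=p(S,\hat\omega)$. For $j\in S$, put $\xi_j=\log(p_j/\hat p_j)$, so that $|\xi_j|\le\Gamma-1$. Let
$$\kappa=\mathrm{KL}(\hat p\,\|\,p),\qquad J=\mathrm{KL}(p\,\|\,\hat p)+\kappa=\sum_{j\in S}(p_j-\hat p_j)\xi_j.$$
Pinsker's inequality gives $J\ge\|p-\hat p\|_1^2$.

On $S$, the vectors $\xi$ and $\theta-\hat\theta$ differ by a constant, and $\langle\hat p,\xi\rangle=-\kappa$. Hence $Y=w_{j_t}(\xi_{j_t}+\kappa)$. Each number $p_j\xi_j-p_j+\hat p_j$ is nonnegative, and $w_j\ge\frac12$. Therefore
$$\mathbb E[Y\mid S]=\langle w,p-\hat p\rangle+\sum_{j\in S}w_j(p_j\xi_j-p_j+\hat p_j)+\kappa\langle w,p\rangle\ge\langle w,p-\hat p\rangle+\frac J2. \tag{6}$$
Next, $|p_j-\hat p_j|=p_j|1-e^{-\xi_j}|\ge p_j|\xi_j|/(1+|\xi_j|)$, so $\sum_jp_j\xi_j^2\le\Gamma J$. Also $\kappa^2\le\Gamma J$. Since $w_j\le1$,
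$$\frac\nu2\,\mathbb E[Y^2\mid S]\le\frac\nu2\cdot4\Gamma J=\frac J{16}. \tag{7}$$

*Step 3: the error in the penalty.* Let $a=a(B,\omega)$ and $\hat a=a(B,\hat\omega)$. Since $B\subseteq S$,
$$\langle a-\hat a,p-\hat p\rangle=\frac2{K-|B|}\sum_{j\in S\setminus B}\left(\frac{p(B)(p_j-\hat p_j)^2}{p_j\hat p_j}+\frac{(\hat p(B)-p(B))(p_j-\hat p_j)}{\hat p_j}\right).$$
On $S$, we have $p_j,\hat p_j\ge1/R$ and $(p_j-\hat p_j)^2/\max\{p_j,\hat p_j\}\le(p_j-\hat p_j)\xi_j$. So the first terms sum to at most $RJ$. The second terms sum to at most $\frac R2\|p-\hat p\|_1^2\le RJ/2$. Thus $\langle a-\hat a,p-\hat p\rangle\le3RJ$, and
$$\langle w,p-\hat p\rangle=\frac\sigma{8R}\langle\ell+\hat a,p-\hat p\rangle\ge\frac\sigma{8R}\langle g,p-\hat p\rangle-\frac{3J}8.$$
With (6) and (7), this gives $8R\,\mathbb E[F\mid S]\ge\sigma\langle g,p-\hat p\rangle+RJ/2$. Average over $S$, using $R\ge2$ and Jensen's inequality:
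$$\sigma\langle g,x-\hat x\rangle\le8R\,\mathbb E_tF-\|x-\hat x\|^2. \tag{8}$$

Finally, $y-\hat x=(y-\sigma\hat x)-(1-\sigma)\hat x$ is a difference of two nonnegative vectors of mass $1-\sigma$. So $\|y-\hat x\|^2\le2(1-\sigma)$, and
$$\tfrac14\|x-y\|^2\le\tfrac12\|x-\hat x\|^2+(1-\sigma).$$
Combining this with (5) and (8) proves the lemma. ∎

**Proof of Lemma 8.** Fix a block and a sample path. Define $\psi^*_I=\theta_{\min I}$ when $I$ is the whole block. For another interval $I$ with parent $I'$, let $\psi^*_I=\theta_{\min I}-\theta_{\min I'}$, or $0$ if $I$ begins after $T$. Then $P_t\psi^*=\theta_t$ in every round of the block. In particular, $\psi^*$ is feasible for every projection in Algorithm 2.

Let $A_{t-1}$ and $A_t$ be the matrices before and after round $t$, and let $\tilde\psi_t$ be the point projected in round $t$. Expanding the update and using that projections do not increase distances, we get
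$$\|\tilde\psi_{t+1}-\psi^*\|^2_{A_t}\le\|\tilde\psi_t-\psi^*\|^2_{A_{t-1}}+Y_t^2-\frac2\nu Y_t+\frac1{\nu^2}\|\tilde h_t\|^2_{A_t^{-1}}.$$
Moreover,
$$\|\tilde h_t\|^2_{A_t^{-1}}=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
We have $\|h_t\|_\infty\le1$ and $\|h_t\|^2\le2$, and each round lies in $\log_2m$ proper dyadic subintervals. Hadamard's inequality therefore bounds the total increase of $\log\det A$ by $N\log(1+m)+2\log_2m$. Telescoping gives
$$\sum_{t\in\text{block}}F_t\le\frac\nu2\Big(N\Gamma^2+m\sum_{I\text{ proper}}\|\psi_I^*\|^2\Big)+\frac{N\log(1+m)+2\log_2m}{2\nu}. \tag{9}$$

The vector $\psi_I^*$ vanishes when $I$ is a left child. For a right child that begins by round $T$, it is the change of $\theta$ over the left sibling $I^-$. The change of the memory over $I^-$ is
$$\sum_{t\in I^-}\alpha_t(x_t-v_t)+\sum_{t\in I^-}\alpha_t(e_{j_t}-x_t).$$
The second sum has martingale differences with second moments at most $\beta^2$. By (1) and the Cauchy–Schwarz inequality,
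$$\mathbb E\|\psi_I^*\|^2\le2\bar L^2\Big(\beta|I^-|\ \mathbb E\sum_{t\in I^-}\alpha_t\|x_t-v_t\|^2+\beta^2|I^-|\Big).$$
Each round belongs to at most one interval $I^-$ of each length $1,2,\dots,m/2$. The total over all blocks is thus at most $2\bar L^2(m\beta\mathcal V+\beta^2T\log_2m)$.

There are at most $2T/m$ blocks, and $8R\nu\le R/4$. Hence (9) gives
$$8R\,\mathbb E\sum_tF_t\le\frac{R\bar L^2m^2\beta^2}4\Big(\frac{\mathcal V}\beta+\frac{T\log_2m}m\Big)+O\Big(RN\Gamma\log(2m)\,\frac Tm\Big).$$
By the choice of $m$, we have $R\bar L^2m^2\beta^2\le1$, $m\le\sqrt T$ and $1/m\le2\beta\bar L\sqrt R$. Since $\Gamma\le4\sqrt R$ and $\bar L\le NLR$, the right-hand side is at most $\mathcal V/(4\beta)+O(\mathcal E)$. ∎

## Appendix B. Lower bounds: Omitted proofs

**Proof of Theorem 2.** Let $f\equiv1$. Draw $\ell_{t,1}$ independently and uniformly from $\{0,1\}$, and set all other losses to $\frac12$. Every algorithm has expected loss $T/2$.

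The benchmark contains the uniform distributions on a menu with item 1 and on a menu without it. By Khintchine's inequality, the regret averaged over loss sequences is at least
$$\frac1K\,\mathbb E\Big(\sum_{t=1}^T\big(\tfrac12-\ell_{t,1}\big)\Big)^+\ge\frac{\sqrt{T/2}}{4K}\ge\frac{\sqrt T}{6K}.$$
Some fixed sequence attains this average. ∎

**Proof of Theorem 3.** We use the following result of Erdős (1945). If $n$ real numbers of absolute value at least $1$ receive independent fair signs, their sum lies in a given open interval of length $2$ with probability at most
$$2^{-n}\binom n{\lfloor n/2\rfloor}\le(n+1)^{-1/2}.$$
Throughout the proof, "for large $M$" refers to a threshold depending only on $K$.

*The preference model.* Let $\epsilon=1/(4M)$ and
$$U(v)=2M\,(v_2-v_3,\ \dots,\ v_{2d}-v_{2d+1})\in\mathbb R^d.$$
For $k\in\mathbb Z^d$, let $\phi_k(v)=\prod_{i=1}^d\big(1-|U_i(v)-k_i|\big)^+$. These functions sum to $1$, and at most $2^d$ of them are positive at any point. Draw independent fair signs $\xi_k$, and set
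$$s(v)=\sum_k\xi_k\phi_k(v),\qquad f_1(v)=\tfrac34\big(1+\epsilon s(v)\big),\qquad f_j\equiv\tfrac34\ \ (j\ge2).$$
We have $|s|\le1$, and $s$ is $2$-Lipschitz in each coordinate of $U$. So $s$ is $4M$-Lipschitz in $v$, and $f$ is $1$-Lipschitz with values in $[\frac12,1]$.

*The benchmark.* Let
$$x^*=\frac1{K+\epsilon}\,(1-\epsilon,\ \underbrace{1,\dots,1}_{K-1},\ 2\epsilon,\ 0,\dots,0).$$
For every $v$, the ratios $x^*_j/f_j(v)$ are proportional to
$$\Big(\frac{1-\epsilon}{1+\epsilon s(v)},\ 1,\dots,1,\ 2\epsilon,\ 0,\dots,0\Big).$$
This vector has maximum $1$ and sum at least $K$. Rescaled to sum to $K$, it is a vector of menu marginals. The computation in (2) then shows that $x^*\in\mathcal X(f(v))$. Hence $x^*\in\mathcal X_f$.

*The losses.* Let $k_t$ be the coordinatewise rounding of $U(v_t)$, so that $\phi_{k_t}(v_t)\ge2^{-d}$. Say that round $t$ *touches* $k$ if $\phi_k(v_t)>0$. Call round $t$ *active* if $k_t\notin\{k_1,\dots,k_{t-1}\}$ and at most $\sqrt M$ earlier rounds touch $k_t$.

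Item 1 has loss $(1+\xi_{k_t})/2$ in active rounds and $\frac12$ otherwise. Items $2,\dots,K$ have loss $\frac12$. The other items have loss $\frac12+\chi$, where the constant $\chi\in(0,\frac12]$ is chosen in Step 3.

Call round $t$ a *deviation* if $S_t\ne[K]$. Let $n_{\rm dev}$ count the deviations, and let $n_{\rm act}$ count the active rounds that are not deviations. All expectations below include the signs.

*Step 1: the regret of one round.* With $p=p(S_t,\omega_t)$,
$$\langle\ell_t,p-x^*\rangle=\mathbf 1\{t\text{ active}\}\,\frac{\xi_{k_t}}2\,(p_1-x_1^*)+\chi\sum_{j>K}p_j-\chi x^*_{K+1}.$$
The second term is at least $\chi/(2K)$ in a deviation, and $\chi x^*_{K+1}\le2\chi\epsilon/K$.

Consider an active round. Condition on the algorithm's random seed, on its observations so far, and on all signs other than $\xi=\xi_{k_t}$. No earlier loss depends on $\xi$. At most $\sqrt M$ earlier choices do, and each changes the likelihood ratio of the two values of $\xi$ by a factor at most $(1+\epsilon)/(1-\epsilon)\le e^{3\epsilon}$. The conditional mean $\bar\xi$ therefore satisfies $|\bar\xi|\le M^{-1/2}$.

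Write $p_1-x_1^*=A_0+A_1\xi$. Then $|A_0|\le1$ and $A_1\ge0$. The first term has conditional mean $(A_0\bar\xi+A_1)/2$, which is at least $-M^{-1/2}/2$.

If $S_t=[K]$, then $p_1=(1+\epsilon s)/(K+\epsilon s)$. In this case $0\le p_1-x_1^*\le2\epsilon/K$, and the derivative of $p_1$ in $s$ is at least $\epsilon/(2K)$. Thus $|A_0|\le2\epsilon/K$ and $A_1\ge2^{-d-1}\epsilon/K$. For large $M$, summing over the rounds gives
$$\mathbb E\sum_{t=1}^T\big(\ell_{t,j_t}-\langle\ell_t,x^*\rangle\big)\ge\frac{2^{-d-3}\epsilon}K\,\mathbb En_{\rm act}+\frac\chi{4K}\,\mathbb En_{\rm dev}-\frac{2\chi\epsilon T}K. \tag{10}$$
If $\mathbb En_{\rm dev}\ge4T/M=16\epsilon T$, this is at least $2\chi\epsilon T/K$. From now on, suppose that $\mathbb En_{\rm dev}<4T/M$.

*Step 2: the memory reaches many lattice points.* Let $n_0=\lfloor M/16\rfloor$. Call round $t$ *free* if $t>n_0$ and none of the preceding $n_0$ rounds is a deviation. Since $M\le T$, the expected number of free rounds is at least $T-n_0-4n_0T/M\ge T/2$.

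Fix $t'<t$ and let $n=\min\{t-t',n_0\}$. We claim that
$$\mathbb P(t\text{ is free and }k_t=k_{t'})\le C_Kn^{-d/2} \tag{11}$$
for a constant $C_K$ depending only on $K$.

Condition on the signs, the seed, and the history before round $t-n$. This determines $k_{t'}$. For any sequence in $[K]^n$, the probability that the next $n$ rounds offer $[K]$ and produce this sequence is at most
$$\Big(\frac{1+\epsilon}{K-\epsilon}\Big)^n\le2K^{-n}.$$
It therefore suffices to prove (11) for $n$ independent uniform choices from $[K]$.

A choice of item $2i$ or $2i+1$ in such a round $r$ adds $\pm2M\gamma^{t-1-r}\alpha_{t-1}$ to $U_i(v_t)$. This has absolute value at least $2(1-n/M)\ge1$. Condition on which rounds choose from which pair, and let $n_i$ be the number of rounds choosing from pair $i$. The signs of the contributions are independent and fair. By Erdős's inequality, the conditional probability that $k_t=k_{t'}$ is at most $\prod_i(n_i+1)^{-1/2}$.

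Each $n_i$ is binomial with mean $2n/K$. By Hoeffding's inequality, the mean of this product is at most $(K/n)^{d/2}+d\,e^{-2n/K^2}$. This proves (11).

Let $Z$ be the number of distinct points among $k_1,\dots,k_T$. Let $Z'$ be the number of ordered pairs of free rounds with the same point, including equal rounds. Since $d\ge3$ and $T\le M^{d/2}$, equation (11) gives, for large $M$,
$$\mathbb EZ'\le T+2TC_K\Big(\sum_{n\ge1}n^{-d/2}+Tn_0^{-d/2}\Big)\le C_K'T.$$
By the Cauchy–Schwarz inequality, the number of free rounds is at most $\sqrt{ZZ'}$. A second application gives $(T/2)^2\le\mathbb EZ\cdot\mathbb EZ'$. So $\mathbb EZ\ge\rho T$, where $\rho=1/(4C_K')\in(0,1]$ does not depend on $\chi$.

*Step 3: conclusion.* At most $2^dT/\sqrt M$ lattice points are touched more than $\sqrt M$ times. For every other point that is reached, the first round reaching it is active. For large $M$,
$$\mathbb En_{\rm act}\ge\rho T-\frac{2^dT}{\sqrt M}-\frac{4T}M\ge\frac{\rho T}2.$$
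Choose $\chi=2^{-d-6}\rho$. Then the right-hand side of (10) is again at least
$$\frac{2\chi\epsilon T}K=\frac{\chi}{2K}\cdot\frac TM.$$
This bound holds on average over the signs, so it holds for some fixed choice of signs. That choice determines the preference model and the adversary. ∎
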